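\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sone}{\mathbb{S}^{1}}
\newcommand{\Lip}[1]{\Vert #1\Vert_{Lip}}

\begin{document}

\title{A short proof of the quantitative central limit theorems for Mexican
needlet coefficients on the circle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Durastanti's rates of Gaussian
approximation for Mexican needlet coefficients of a circular Poisson field.
After a small independent shift, the vector of coefficients almost satisfies
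the Gaussian integration by parts formula. This gives the univariate and the
multivariate theorem together, both in the Wasserstein distance, using only
first derivatives of the test function. The covariance term in the original
multivariate statement is incorrect; we prove a corrected one and show that it
is sharp.
\end{abstract}

\noindent\textit{AMS Subject Classification - } 60F05, 60G60, 42C40.

\section{Introduction}

\subsection{Motivations}

A Mexican needlet of level $j$ is a wavelet concentrated on an arc of length
about $B^{-j}$. If a Poisson field has $R_t$ expected points on the circle,
each needlet coefficient depends essentially on $B^{-j}R_t$ of them, so its
distance from a Gaussian should be of order $(B^{-j}R_t)^{-1/2}$. Durastanti
\cite[Theorems 3.1 and 3.2]{dur} obtained this rate for one coefficient in the
Wasserstein distance $d_W$. For $d$ coefficients he obtained the rate
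$d\,(B^{-j}R_t)^{-1/2}$, plus a covariance term, in the weaker distance $d_2$.

His proof follows the scheme of Durastanti, Marinucci and Peccati \cite{dmp},
which is also the one used in the recent work \cite{cd}. Its probabilistic
input consists of two Stein--Malliavin inequalities, from \cite{pstu} for $d=1$
and from \cite{pz} for $d>1$, each resting on regularity estimates for the
solution of a Stein equation. Its analytic input consists of localization and
$L^p$ bounds for needlets, a covariance lemma, and a covering argument for sums
of triple products of needlets.

\subsection{Main results}

We derive both theorems from one elementary inequality, proved in full below.
The idea is to add to the vector $Y$ of coefficients a small independent
vector $\xi$ such that
\[
\E[Y_a\,\phi(Y+\xi)]\approx\E[\partial_a\phi(Y+\xi)],\qquad a=1,\dots,d,
\]
with an error controlled by the Lipschitz constant of $\phi$ alone. Rotating
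$Y+\xi$ into a Gaussian vector then bounds $d_W$. There is no Stein equation
to solve, no Malliavin operator, and no distinction between $d=1$ and $d>1$.
About the needlets we only need their maximum and their pairwise overlaps,
which we compute from the definition. The $L^p$ bounds and the triple product
lemma are not needed.

Theorem 3.1 of \cite{dur} is proved as stated. Theorem 3.2 of \cite{dur} is
false as printed: its covariance term is too small, and its convergence
assertion lacks a separation hypothesis. We prove it with the same term
$d\,(B^{-j}R_t)^{-1/2}$ and with a corrected covariance term, which for $d_2$
is of the best possible order (Remark \ref{rem:correction}).

Several ingredients are borrowed. The rotation is the interpolation of Slepian
\cite{slepian}, which also underlies Stein's method; see
\cite{rollin,raicconvex}, and \cite[Section 4]{pz} for its use on the Poisson
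space with test functions of class $\mathcal C^3$. For $d=1$, the law of $Y+\xi$
is the zero bias transform of Goldstein and Reinert \cite{gr}. It is known
that an infinitely divisible variable is zero biased by adding an independent
increment (see \cite{ah,daly}), and that it can pay to compare the biased
variable with the Gaussian first (see \cite[Section 2.3]{chen}). The step we
have not found elsewhere is to add one such increment for each coordinate, so
that a single vector serves all coordinates at once. Optimal-rate Wasserstein
bounds for general sums of i.i.d.\ vectors are due to Bonis \cite{bonis} and
Rai\v{c} \cite{raic}, by considerably longer arguments. Our contribution is the
proof, and we do not claim that the factor $d$ in $d\,(B^{-j}R_t)^{-1/2}$ is
optimal.

\subsection{Plan of the paper}

Section \ref{sec:prelim} fixes the setting and states the general inequality.
Section \ref{sec:main} states the two theorems, and Section \ref{sec:proofs}
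contains their complete proofs. Section \ref{sec:example}, which is not used in
these proofs, shows that the correction is necessary.

\section{Preliminary results}\label{sec:prelim}

\subsection{Mexican needlets}

Let $\Sone=\R/2\pi\Z$ and $\rho(d\theta)=d\theta/2\pi$. Fix $B>1$,
$s\in\mathbb N$, $\eta\in(0,1)$ and $c_0>0$. For each $j\ge1$ the circle is
partitioned into arcs $E_{jq}$, $q=1,\dots,Q_j$, with midpoints $x_{jq}$ and
measures $\lambda_{jq}=\rho(E_{jq})$. In \cite{dur} these measures are of order
$\eta B^{-j}$; we only use
\begin{equation}\label{eq:arcs}
\lambda_{jq}\ge c_0\eta B^{-j}.
\end{equation}
With $w_s(x)=x^se^{-x}$, the Mexican needlets of Geller and Mayeli
\cite{gm1,gm2} are the real-valued functions
\[
\psi_{jq;s}(\theta)=\sqrt{\lambda_{jq}}\,K_j(\theta-x_{jq}),\qquad
K_j(\theta)=\sum_{k\in\Z}w_s(B^{-2j}k^2)\,e^{ik\theta}.
\]

\subsection{Normal approximation of Poisson integrals}

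We write $|\cdot|$ for the Euclidean norm, $\Lip{g}$ for the Lipschitz constant
of $g$, and $M_2(g)$ for the supremum of the operator norm of its Hessian.
Throughout, $Z=(Z_1,\dots,Z_d)$ is a standard Gaussian vector.

\begin{definition}
For integrable random vectors $X,X'$, the distance $d_W(X,X')$ is the supremum
of $|\E g(X)-\E g(X')|$ over all $g$ with $\Lip{g}\le1$. The distance
$d_2(X,X')$ is the supremum over those $g$ which are also of class
$\mathcal C^2$ with $M_2(g)\le1$.
\end{definition}

Thus $d_2\le d_W$. By mollification, it suffices to consider
$g\in\mathcal C^1$ in the definition of $d_W$.

Let $X_1,X_2,\dots$ be i.i.d.\ with law $F\,d\rho$, where
$0<M_0\le F\le M_\infty<\infty$. Let $N_t$ be an independent Poisson variable
with mean $R_t>0$, where $R_t\to\infty$ as $t\to\infty$. The points
$X_1,\dots,X_{N_t}$ form a Poisson field with intensity $d\mu_t=R_tF\,d\rho$.
For a bounded measurable $h=(h_1,\dots,h_d):\Sone\to\R^d$, put
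\begin{equation}\label{eq:Y}
Y=\sum_{i=1}^{N_t}h(X_i)-\int h\,d\mu_t .
\end{equation}
For every Lipschitz $\phi\in\mathcal C^1(\R^d)$ we have
\begin{align}
\E[Z_a\phi(Z)]&=\E[\partial_a\phi(Z)],\label{eq:gauss}\\
\E[Y_a\phi(Y)]&=\int h_a(\theta)\,
\E\big[\phi(Y+h(\theta))-\phi(Y)\big]\,\mu_t(d\theta).\label{eq:mecke}
\end{align}
The first identity is integration by parts. The second is a case of Mecke's
formula \cite{mecke}. To check it, condition on $N_t=n$, and use the symmetry
of $X_1,\dots,X_n$ and $n\,\mathbb P(N_t=n)=R_t\,\mathbb P(N_t=n-1)$. This gives
$\E[\sum_{i\le N_t}h_a(X_i)\phi(Y)]=\int h_a\,\E[\phi(Y+h)]\,d\mu_t$, which is
\eqref{eq:mecke}. Taking $\phi(y)=y_b$ shows that $Y$ has covariance matrix
$\Upsilon_{ab}=\int h_ah_b\,d\mu_t$.

\begin{proposition}\label{prop:main}
Assume that $\int h_a^2\,d\mu_t=1$ for all $a$, and set
\[
\varepsilon=\max_a\Vert h_a\Vert_\infty,\qquad
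\kappa=\max_a\sum_{b\ne a}\int|h_ah_b|\,d\mu_t .
\]
Then
\begin{equation}\label{eq:main}
d_W(Y,Z)\le d\,\kappa+\tfrac32\,d\,\varepsilon\,(1+\kappa).
\end{equation}
For $d_2(Y,Z)$, the term $d\,\kappa$ can be replaced by $\sqrt d\,\kappa$.
\end{proposition}

\section{Rates of convergence for Mexican needlet coefficients}\label{sec:main}

From now on $C$ and $c$ are positive constants which depend only on
$s,\eta,c_0,M_0,M_\infty$ and may change from line to line. Let
$\sigma_{jq;s}^2=\E[\psi_{jq;s}^2(X_1)]$. The normalized coefficients are
\[
\widetilde\beta^{(R_t)}_{jq;s}
=\frac{\sum_{i=1}^{N_t}\psi_{jq;s}(X_i)-R_t\,\E[\psi_{jq;s}(X_1)]}
{\sqrt{R_t}\,\sigma_{jq;s}} .
\]
For distinct $q_1,\dots,q_d$, the vector
$Y_t=(\widetilde\beta^{(R_t)}_{jq_1;s},\dots,\widetilde\beta^{(R_t)}_{jq_d;s})$
has the form \eqref{eq:Y} with
\begin{equation}\label{eq:h}
h_a=\frac{\psi_{jq_a;s}}{\sqrt{R_t}\,\sigma_{jq_a;s}}
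=\frac{K_j(\cdot-x_{jq_a})}{\Vert K_j(\cdot-x_{jq_a})\Vert_{L^2(\mu_t)}} .
\end{equation}
For $d\ge2$, writing $\operatorname{dist}$ for the arc length distance, define
\[
\Delta=B^j\min_{a\ne b}\operatorname{dist}(x_{jq_a},x_{jq_b}),\qquad
\omega(r)=(1+|r|)^{4s}e^{-r^2/8}.
\]
The parameters $j$, $q$, $q_a$ and $d$ may all depend on $t$.

\begin{theorem}\label{thm:uni}
For all $j$, $q$ and $t$,
\[
d_W\big(\widetilde\beta^{(R_t)}_{jq;s},Z_1\big)\le C\,(B^{-j}R_t)^{-1/2}.
\]
In particular $\widetilde\beta^{(R_t)}_{jq;s}$ converges in law to $Z_1$
whenever $B^{-j}R_t\to\infty$.
\end{theorem}

\begin{theorem}\label{thm:multi}
For all $j$, $t$, $d\ge2$ and distinct $q_1,\dots,q_d$,
\begin{align}
d_W(Y_t,Z)&\le C\,d\,\omega(\Delta)+C\,d\,(B^{-j}R_t)^{-1/2},
\label{eq:multiW}\\
d_2(Y_t,Z)&\le C\sqrt d\,\omega(\Delta)+C\,d\,(B^{-j}R_t)^{-1/2}.
\label{eq:multi2}
\end{align}
In particular $d_2(Y_t,Z)\to0$ whenever $d\,(B^{-j}R_t)^{-1/2}\to0$ and
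$\sqrt d\,\omega(\Delta)\to0$. For fixed $d$, the vector $Y_t$ converges in law
to $Z$ whenever $B^{-j}R_t\to\infty$ and $\Delta\to\infty$.
\end{theorem}

\begin{remark}\label{rem:correction}
Theorem 3.2 of \cite{dur} is \eqref{eq:multi2} with the first term replaced by
\begin{equation}\label{eq:printed}
C\,e^{-r^2}(1+r^{2s}),\qquad r=B^j|x_{jq_1}-x_{jq_2}|.
\end{equation}
The proof given there has $d$ times the maximum of this expression over all
pairs, which is the shape of the first term of \eqref{eq:multiW}. The exponent
comes from \cite[Lemma 4.1]{dur}, whose proof drops a factor $1/4$ in the
exponent of the localization bound and splits the circle into two sets which
do not cover it. Proposition \ref{prop:sharp} shows that \eqref{eq:printed} is
not a valid bound. It also shows that the factor $\sqrt d$, the constant $1/8$
and the power $4s$ in the first term of \eqref{eq:multi2} cannot be improved.
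\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Theorems \ref{thm:uni} and \ref{thm:multi}}

Apply Proposition \ref{prop:main} to the kernels \eqref{eq:h}. Lemma
\ref{lem:needlet} below gives $\varepsilon\le C(B^{-j}R_t)^{-1/2}$. If $d=1$
then $\kappa=0$, and Theorem \ref{thm:uni} follows. If $d\ge2$, the lemma gives
$\kappa\le C\omega(\Delta)\le C$, and Theorem \ref{thm:multi} follows. \qed

\subsection{Auxiliary results}

\begin{proof}[Proof of Proposition \ref{prop:main}]
\emph{The shift.} For $a=1,\dots,d$, let $U_a$ be uniform on $[0,1]$ and let
$\Theta_a$ have law $h_a^2\,d\mu_t$. Take these variables, $Y$ and $Z$ all
independent, and put
\[
\xi^a=U_a\,h(\Theta_a)\in\R^d,\qquad \xi=\xi^1+\dots+\xi^d,\qquad V=Y+\xi .
\]
Since $|h|^3\le\sum_{a,b}h_a^2|h_b|\le\varepsilon\sum_{a,b}|h_ah_b|$, we have
\begin{equation}\label{eq:gamma}
\E|\xi|\le\gamma:=\sum_a\E|\xi^a|=\frac12\int|h|^3\,d\mu_t
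\le\frac12\,d\,\varepsilon\,(1+\kappa).
\end{equation}
Let $\phi\in\mathcal C^1$ be Lipschitz. Conditionally on $\xi-\xi^a$, apply
\eqref{eq:mecke} to $\phi(\cdot+\xi-\xi^a)$ and write the increment as the
integral of the derivative along a segment:
\[
\E[Y_a\phi(V-\xi^a)]=\sum_b\int h_a(\theta)h_b(\theta)\,
\E\big[\partial_b\phi\big(V-\xi^a+U_ah(\theta)\big)\big]\,\mu_t(d\theta).
\]
By the choice of $\xi^a$, the term $b=a$ is exactly $\E[\partial_a\phi(V)]$.
The other terms total at most $\kappa\Lip{\phi}$ in absolute value. Replacing
$V-\xi^a$ by $V$ on the left costs at most $\E|Y_a|\,\E|\xi^a|\,\Lip{\phi}$, and
$\E|Y_a|\le1$. Hence the vector $D(\phi):=\E[Y\phi(V)-\nabla\phi(V)]$ satisfies
\begin{equation}\label{eq:D}
|D_a(\phi)|\le(\kappa+\E|\xi^a|)\,\Lip{\phi},\qquad a=1,\dots,d.
\end{equation}

\emph{The rotation.} Let $g\in\mathcal C^1$ with $\Lip{g}\le1$. For
$0\le\alpha\le\pi/2$, put $W=V\sin\alpha+Z\cos\alpha$ and
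$\phi_z(v)=g(v\sin\alpha+z\cos\alpha)$, so that $\Lip{\phi_z}\le\sin\alpha$.
We have $\sin\alpha\,\nabla g(W)=\nabla\phi_Z(V)$. Moreover, \eqref{eq:gauss}
applied conditionally on $(Y,\xi)$ gives
$\cos\alpha\,\E[Y\cdot\nabla g(W)]=\E[(Z\cdot Y)\,\phi_Z(V)]$. Therefore
\begin{align}
\frac{d}{d\alpha}\E g(W)
&=\E\big[(\xi\cos\alpha+Y\cos\alpha-Z\sin\alpha)\cdot\nabla g(W)\big]\notag\\
&=\cos\alpha\,\E[\xi\cdot\nabla g(W)]+\E[Z\cdot D(\phi_Z)],\label{eq:rot}
\end{align}
where $D(\phi_Z)$ is the function $z\mapsto D(\phi_z)$ evaluated at $Z$.
By \eqref{eq:gamma}, \eqref{eq:D} and $\E|Z_a|\le1$, this derivative is at most
$\gamma\cos\alpha+(d\,\kappa+\gamma)\sin\alpha$ in absolute value. Integrating
over $\alpha$ gives $|\E g(V)-\E g(Z)|\le d\,\kappa+2\gamma$. Since
$|\E g(Y)-\E g(V)|\le\gamma$, we obtain $d_W(Y,Z)\le d\,\kappa+3\gamma$, which
proves \eqref{eq:main}.

\emph{The refinement for $d_2$.} This step serves only to lower $d\,\kappa$ to
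$\sqrt d\,\kappa$, and it recovers a bound of the type found in \cite{pz}.
Suppose also that $M_2(g)\le1$, so that $M_2(\phi_z)\le\sin\alpha$. Identity
\eqref{eq:rot} holds equally with $\xi=0$ and $V=Y$. In that case
\eqref{eq:mecke} and Taylor's formula give
\[
D(\phi_z)=(\Upsilon-I)\,\E[\nabla\phi_z(Y)]+\int h\,e_z\,d\mu_t,\qquad
|e_z|\le\tfrac12|h|^2\sin\alpha .
\]
Now $\E|(\Upsilon-I)Z|\le(\sum_{a\ne b}\Upsilon_{ab}^2)^{1/2}\le\sqrt d\,\kappa$
and $\E|Z\cdot h(\theta)|\le|h(\theta)|$. So \eqref{eq:rot} is at most
$(\sqrt d\,\kappa+\gamma)\sin\alpha$ in absolute value, and
$d_2(Y,Z)\le\sqrt d\,\kappa+\gamma$.
\end{proof}

\begin{lemma}\label{lem:needlet}
The kernels \eqref{eq:h} satisfy $\varepsilon\le C(B^{-j}R_t)^{-1/2}$ and, for
$d\ge2$, $\kappa\le C\omega(\Delta)$.
\end{lemma}

\begin{proof}
Write $L=B^j>1$, $x_a=x_{jq_a}$ and $H(y)=(1+|y|)^{2s}e^{-y^2/4}$. Note that the
sum of $H$, or of $\omega$, over any set of reals with gaps at least $c$ is at
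most $C$. By Poisson summation (cf.\ \cite{gm1}),
\[
K_j(\theta)=L\sum_{n\in\Z}G\big(L(\theta+2\pi n)\big),\qquad
G(y)=\int_\R u^{2s}e^{-u^2+iuy}\,du .
\]
Up to sign, $G$ is the derivative of order $2s$ of $\sqrt\pi\,e^{-y^2/4}$, so
$|G|\le CH$. There are at least $L/2$ integers in $[L,2L]$, and $w_s\ge e^{-4}$
on $[1,4]$. Hence Parseval's identity and $F\ge M_0$ give
$\Vert K_j(\cdot-x_a)\Vert^2_{L^2(\mu_t)}\ge cR_tL$. It follows that
\begin{equation}\label{eq:envelope}
|h_a(\theta)|\le C\,(L/R_t)^{1/2}\sum_{n\in\Z}H\big(L(\theta-x_a+2\pi n)\big).
\end{equation}
The sum is at most $C$, which proves the bound on $\varepsilon$.

Next, let $r_{b,n}=L(x_b-x_a+2\pi n)$. We use \eqref{eq:envelope} and
$F\le M_\infty$, unfold the integral from the circle to the line, and observe
that $H(y+\frac r2)H(y-\frac r2)\le\omega(r)(1+|y|)^{4s}e^{-y^2/2}$. This yields
\[
\int|h_ah_b|\,d\mu_t
\le C\sum_{n\in\Z}\int_\R H\Big(y+\frac{r_{b,n}}2\Big)
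H\Big(y-\frac{r_{b,n}}2\Big)\,dy
\le C\sum_{n\in\Z}\omega(r_{b,n}).
\]
The numbers $r_{b,n}$, with $b\ne a$ and $n\in\Z$, are at distance at least
$\Delta$ from $0$ and from one another, and $\Delta\ge2\pi c_0\eta$ by
\eqref{eq:arcs}. Also $\omega(r)\le\omega(\Delta)\,\omega(|r|-\Delta)$ for
$|r|\ge\Delta$. Summing separately over the positive and the negative $r_{b,n}$
gives $\kappa\le C\omega(\Delta)$.
\end{proof}

\section{An example: sharpness of the covariance term}\label{sec:example}

Take $F\equiv1$ and $Q_j=\lceil B^j/\eta\rceil$ equal arcs, numbered
consecutively. Fix an integer $m\ge1$ and an even $d$. For $j$ so large that
$Q_j\ge md$, let $q_a=am$. Then $\Delta=2\pi mB^j/Q_j$ is attained by the pair
$q_1,q_2$, and it tends to $r:=2\pi\eta m$ as $j\to\infty$.

\begin{proposition}\label{prop:sharp}
For all sufficiently large $m$ and all even $d$,
\[
\liminf_{j\to\infty}\ \liminf_{t\to\infty}\ d_2(Y_t,Z)\ge c\sqrt d\,\omega(r).
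\]
\end{proposition}

\begin{proof}
By Parseval's identity, any two consecutive coordinates of $Y_t$ have covariance
\[
\upsilon_j=\frac{\sum_k w_s(B^{-2j}k^2)^2\cos(B^{-j}k\Delta)}
{\sum_k w_s(B^{-2j}k^2)^2}
\ \xrightarrow[j\to\infty]{}\
\frac{\int_\R u^{4s}e^{-2u^2}\cos(ru)\,du}{\int_\R u^{4s}e^{-2u^2}\,du},
\]
where the limit follows from the convergence of Riemann sums. This limit is a
nonzero multiple of the derivative of order $4s$ of $e^{-r^2/8}$. Its absolute
value is therefore at least $c\,\omega(r)$ when $m$ is large.

The function $g(y)=(2d)^{-1/2}\sum_{l=1}^{d/2}\cos(y_{2l-1}+y_{2l})$ satisfies
$\Lip{g}\le1$ and $M_2(g)\le1$. For fixed $j$ and $t\to\infty$, the classical
central limit theorem for Poisson sums shows that the sum of two consecutive
coordinates of $Y_t$ converges in law to $\mathcal N(0,2+2\upsilon_j)$. Since
$|\upsilon_j|\le1$,
\[
\lim_{t\to\infty}|\E g(Y_t)-\E g(Z)|
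=\sqrt{d/8}\,\big|e^{-1-\upsilon_j}-e^{-1}\big|
\ge e^{-2}\sqrt{d/8}\,|\upsilon_j| .\qedhere
\]
\end{proof}

In this example $d\,(B^{-j}R_t)^{-1/2}\to0$ as $t\to\infty$, and yet $Y_t$ does
not converge in law to $Z$. A separation hypothesis is therefore needed in
Theorem \ref{thm:multi}. Moreover $e^{-r^2}(1+r^{2s})=o(\omega(r))$ as
$m\to\infty$, so \eqref{eq:printed} cannot replace the first term of
\eqref{eq:multi2}, even for $d=2$.

\end{document}
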